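# Optimal Interpolation in Linear Regression Is Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolator with the smallest expected risk in overparametrized linear regression has a closed form, but that form contains the population covariance. We determine how closely it can be approached from data. Consider $n$ Gaussian examples in dimension $d$, noise variance $\sigma^2$, and an *arbitrary* class of well-conditioned covariance matrices. We prove that the minimax regret with respect to the optimal interpolator has the order of $\sigma^2n/d$ times the minimax risk of covariance estimation over the same class. This holds up to one sample and a term exponentially small in $d$, whenever $d/n$ is bounded away from one. The lower bound covers all interpolators, linear in the response or not. With more than $2d$ feature vectors, labelled or unlabelled, the equivalence needs no condition-number assumption, and both directions are given by explicit black-box reductions. As an application, we find the minimax regret for sparse precision matrices and show that an interpolator based on the Graphical Lasso attains it. Finally, for non-Gaussian features with bounded marginal densities, we show that the optimal interpolator can be matched exactly when the covariance can be estimated consistently, again up to one sample.

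## 1 Introduction

A linear predictor can fit noisy labels exactly and still predict well. This is best understood for the minimum-norm interpolator (Bartlett et al., 2020; Hastie et al., 2022), and recent work treats interpolators that minimize other norms (Barzilai and Shamir, 2026; Kur and Pathak, 2026). Muthukumar et al. (2020) showed that every interpolator pays a price of order at least $\sigma^2n/d$ for fitting the noise. Cheng et al. (2022) and Cheng and Barber (2026) studied how training error and prediction error constrain each other under a prior on the signal.

A second line of work asks which interpolator to choose, and its answers involve the population covariance $\Sigma$. Wu and Xu (2020) and Amari et al. (2021) optimized over weighted norms and preconditioners. Oravkin and Rebeschini (2021) computed the interpolator $w_O$ of least expected risk among those that are linear in the response, and showed that it can improve on the minimum-norm interpolator by an unbounded factor. Yuval and Rosset (2023) also improved on the minimum-norm interpolator, mainly under an unlimited supply of unlabelled data.

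Oravkin and Rebeschini raised the question of whether the advantage of $w_O$ survives when $\Sigma$ is unknown. They noted that substituting a ridge-regularized sample covariance gives back the minimum-norm interpolator. Substituting the Graphical Lasso nearly reproduced the risk of $w_O$ in their experiments, though they gave no guarantee for it. This leaves open when the optimal interpolator can be matched from data, how accurately, and by which procedure.

We answer these questions for all well-conditioned classes $\mathcal C$ at once. For Gaussian features, Theorem 1 says, informally, that

$$
\text{minimax regret of interpolation over }\mathcal C\;\asymp\;\frac{\sigma^2n}{d}\times\text{minimax risk of covariance estimation over }\mathcal C .
$$

The class need not be convex, symmetric or parametric. Upper and lower bounds for covariance estimation in Frobenius norm therefore translate directly into bounds for interpolation.

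Why should good interpolation require learning the whole covariance? The interpolator $w_O$ depends on $\Sigma$ only through a right inverse of the data matrix. This has $n(d-n)$ free entries, a vanishing fraction of those of $\Sigma$ when $d\gg n$. Moreover, these entries describe $\Sigma^{-1}$ along the directions that were observed. One might expect some classes to reveal them while hiding the rest of $\Sigma$. We show that no class does, by an integration by parts on the orthogonal group that involves two draws from the posterior of $\Sigma$.

Could interpolation still be the easier problem computationally? We give reductions in both directions. A leave-one-out construction turns a covariance estimator into an interpolator. Conversely, $d^2$ calls to any interpolator, followed by one convex program, estimate $\Sigma$ from $2d$ samples, with an error proportional to the regret of that interpolator. This second reduction works however ill-conditioned $\Sigma$ is.

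Finally, we extend the equivalence, in qualitative form, to features with bounded marginal densities. No independence between coordinates and no moments beyond the second are needed.

## 2 Problem setup

We observe $y=Xw^\star+\xi$. The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ unknown, and $\xi\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. Gaussianity of the features is dropped in Section 6. The signal $w^\star$ is drawn from any prior with mean zero and covariance $\frac{\sigma^2\delta}{d}\Phi$, where $\delta\ge0$ is the signal-to-noise ratio.

We may also observe a matrix $U$ of $m\ge0$ unlabelled feature vectors, and we put $M=n+m$. The main case is $m=0$. The variables $X,U,w^\star,\xi$ are independent. The prior and $\sigma$ are known, except in Section 5.2. The population risk is

$$r(w)=\|w-w^\star\|_\Sigma^2+\sigma^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v .$$

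Fix $\gamma>1$, $b>0$ and $\kappa\ge2$. The first assumption below is always in force. The second is used only where stated.

**Assumption 1.** $d\ge\gamma n$ and $\delta\,\|\Sigma^{1/2}\Phi\Sigma^{1/2}\|\le b$.

**Assumption 2.** $\kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d$.

The positive constants $c,C$ may change from line to line. They depend only on $\gamma$ and $b$, and on $\kappa$ when Assumption 2 is used. We take $d$ to exceed such a constant. We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{cond}$ for the condition number, and $A^\circ=A-\frac{\operatorname{Tr}A}{d}I_d$ for the traceless part of $A$.

Rescaling a preconditioner does not change the interpolator it produces. We therefore measure a nonzero estimate $\widehat\Sigma\succeq0$ by its relative Frobenius error up to scale,

$$L(\widehat\Sigma,\Sigma)=\frac1d\min_{t>0}\big\|t\,\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_d\big\|_F^2\in[0,1].$$

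This loss is invariant under linear changes of coordinates. The minimax risk of covariance estimation over a class $\mathcal C$ is

$$\mathcal E_M(\mathcal C)=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal C}\mathbb E\,L(\widehat\Sigma,\Sigma),$$

where $\widehat\Sigma$ ranges over possibly randomized functions of $M$ independent feature vectors.

## 3 Interpolators

**Definition 1.** An *empirical interpolator* is a possibly randomized function $w=f(X,U,y)$ such that $Xw=y$ almost surely.

For $\Gamma\succ0$, let $Q_\Gamma=\Gamma^{-1}X^T(X\Gamma^{-1}X^T)^{-1}$. Then $Q_\Gamma v$ minimizes $\|q\|_\Gamma$ subject to $Xq=v$. Let $w_0=\mathbb E(w^\star\mid X,y)$ be the posterior mean and $\zeta=y-Xw_0$ its residual. Neither depends on $\Sigma$. Our benchmark is

$$w_O=w_O(\Sigma)=w_0+Q_\Sigma\,\zeta .$$

For a Gaussian prior this is the interpolator of Oravkin and Rebeschini (2021),

$$w_O=\Big(\frac\delta d\Phi X^T+Q_\Sigma\Big)\Big(I_n+\frac\delta dX\Phi X^T\Big)^{-1}y.\tag{1}$$

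The following elementary fact shows that $w_O$ is optimal for every prior.

**Proposition 1.** Every empirical interpolator satisfies

$$\operatorname{Reg}(w,\Sigma):=\mathbb E\,r(w)-\mathbb E\,r(w_O)=\mathbb E\|w-w_O\|_\Sigma^2 .$$

Moreover, $\frac{\sigma^2n}{(1+b)d}\le\mathbb E\,r(w_O)-\mathbb E\,r(w_0)\le\frac{\sigma^2n}{d-n-1}$.

Thus $\sigma^2n/d$ is the order of the price of interpolating when $\Sigma$ is known. It is the natural unit for the additional price of not knowing $\Sigma$.

**Definition 2.** The *minimax regret* over $\mathcal C$ is $\mathcal R_{n,m}(\mathcal C)=\inf_w\sup_{\Sigma\in\mathcal C}\operatorname{Reg}(w,\Sigma)$, where $w$ ranges over empirical interpolators.

Our upper bounds use a different preconditioner for each training example.

**Definition 3.** Let $\widehat\Sigma\succ0$ be an estimator that takes $M-1$ feature vectors, and let $\widehat\Sigma_i$ be its value on all the feature vectors except $x_i$. Let $\widehat Q$ be the matrix whose $i$-th column is the $i$-th column of $Q_{\widehat\Sigma_i}$. The *leave-one-out interpolator* is $w_{\rm loo}=w_0+\widehat Q\,\zeta$.

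It interpolates because $X\widehat Q=I_n$.

## 4 Main results

**Theorem 1.** Let $\mathcal C$ be any nonempty class of covariance matrices satisfying Assumption 1. Suppose that either

(i) every $\Sigma\in\mathcal C$ satisfies Assumption 2, or

(ii) $M>2d$.

Then

$$c\,\mathcal E_M(\mathcal C)-Ce^{-cd}\;\le\;\frac{\mathcal R_{n,m}(\mathcal C)}{\sigma^2n/d}\;\le\;C\,\mathcal E_{M-1}(\mathcal C)+Ce^{-cd}.\tag{2}$$

In case (i) we also have $\mathcal R_{n,m}(\mathcal C)\le C\sigma^2(\mathcal E_M(\mathcal C)+e^{-cd})$, so the shift by one sample disappears when $d/n$ is bounded.

The lower bound in case (i) applies in particular when only the training set is available. Its mechanism is as follows. Put a prior on $\mathcal C$, draw $\Sigma'$ from the posterior, and set $A=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. If some interpolator has small regret, then $w_O(\Sigma)$ and $w_O(\Sigma')$ are close. This means that the row space of the whitened data is almost invariant under $A$.

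For a fixed $A$, a random subspace is almost invariant only if $A$ is almost scalar. The difficulty is that $A$ is chosen after the subspace is seen. We show that the effect of this dependence is controlled by the same quantity that measures the failure of invariance, so it costs only a constant factor.

Comparing two posterior draws is a standard device in Bayesian inference; see, for example, Lelarge and Miolane (2019). Since $-\Sigma^{-1}x$ is the Gaussian score, our result is also related in spirit to work deriving distribution learning from score estimation (Koehler et al., 2023; Chewi et al., 2025). That work uses a score function that can be evaluated at new points. An interpolator reveals only the span of the scores at the training points.

The remaining bounds in (2) come from two reductions, each valid at every individual $\Sigma$. The first goes from covariance estimators to interpolators.

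**Proposition 2.** For every $\Sigma$ and every estimator $\widehat\Sigma$ as in Definition 3,

$$\operatorname{Reg}(w_{\rm loo},\Sigma)\le\frac{\sigma^2nd}{(d-n)^2-1}\;\mathbb E\Big[\operatorname{cond}\big(\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}\big)^2L(\widehat\Sigma,\Sigma)\Big].$$

For the converse, let $w$ be any empirical interpolator. Let $T\in\mathbb R^{N\times d}$ contain $N=\max(M,2d)$ independent feature vectors, and put $S=T^TT/N$. For $j=1,\dots,d^2$, independently:

1. Draw a Haar orthogonal matrix $O_j\in\mathbb R^{N\times N}$. Let $X_j$ be the first $n$ rows of $O_jT$ and $U_j$ the next $m$ rows.
2. Simulate a response $y_j$ for the design $X_j$, using a fresh signal and fresh noise.
3. Put $v_j=S^{1/2}\big(w(X_j,U_j,y_j)-w_0(X_j,y_j)\big)$. Let $P_j$ be the orthogonal projector onto the row space of $X_jS^{-1/2}$.

Return $\widehat\Sigma_w=S^{1/2}\widehat\Gamma S^{1/2}$, where

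$$\widehat\Gamma\in\arg\min\Big\{\sum_j\|(I_d-P_j)\Gamma v_j\|^2:\ 0\preceq\Gamma\preceq81I_d,\ \operatorname{Tr}\Gamma=d\Big\}.\tag{3}$$

The program looks for a metric in which the answers of $w$ would have been optimal.

**Theorem 2.** For every empirical interpolator $w$ and every $\Sigma\succ0$ satisfying Assumption 1,

$$\mathbb E\,L(\widehat\Sigma_w,\Sigma)\le C\,\frac{\operatorname{Reg}(w,\Sigma)}{\sigma^2n/d}+Ce^{-cd}.$$

The reduction uses no class $\mathcal C$ and no knowledge of how $w$ works. The sample covariance of $2d$ vectors has a loss of constant order. Wherever an interpolator has regret $o(\sigma^2n/d)$, it brings this loss down to $o(1)$. For a Gaussian prior, the reduction consists of sampling, linear algebra, calls to $w$ and the convex program (3). Computational barriers to covariance estimation from $N$ samples are therefore also barriers to optimal interpolation.

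## 5 Comparison of interpolators

In this section $m=0$, the prior is Gaussian, $\Phi=I_d$, and $\delta\le\bar\delta:=b/\kappa$.

### 5.1 Structured covariance matrices

For $1\le k\le d$, let $\mathcal S_k$ be the class of matrices satisfying Assumption 2 whose inverse has at most $kd$ nonzero off-diagonal entries. Put

$$\rho=\min\Big\{1,\frac{k\log(ed/k)}n\Big\}.$$

Given a sample covariance $S$, we use the Graphical Lasso (Friedman et al., 2008) with a spectral constraint:

$$\widehat\Sigma^{-1}=\mathop{\arg\min}_{\kappa^{-1}I_d\preceq\Omega\preceq\kappa I_d}\ \operatorname{Tr}(S\Omega)-\log\det\Omega+\alpha\sum_{i,j}|\Omega_{ij}|,\qquad\alpha=C_0\sqrt{\frac{\log(ed/k)}n},\tag{4}$$

where $C_0$ is a large enough constant.

**Proposition 3.** If $n\ge\log^2(ed)$, then $c\,\frac{\sigma^2n}d\rho\le\mathcal R_{n,0}(\mathcal S_k)\le C\,\frac{\sigma^2n}d\rho$. The upper bound is attained by the leave-one-out interpolator built on (4).

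When $d/n$ is bounded, the regret therefore vanishes if and only if $k=o(d)$. The optimal interpolator can be matched for graphical models with any vanishing edge density. At a fixed positive density, no interpolator matches it uniformly.

Other rates transfer in the same way. Consider the unit-diagonal matrices that satisfy Assumption 2 and $|\Sigma_{ij}|\le|i-j|^{-a-1}$ for $i\ne j$, where $a>0$. The scale is known here, and the normalized squared Frobenius rate is $n^{-(2a+1)/(2a+2)}$. This is due to Cai et al. (2010), whose least favourable matrices have unit diagonal and are close to $I_d$. By Theorem 1, the minimax regret has order $\sigma^2n^{1/(2a+2)}/d$.

### 5.2 Unknown signal-to-noise ratio

The empirical interpolator of Oravkin and Rebeschini substitutes estimates of both $\Sigma$ and $\delta$ into (1). We show that a version of it is rate-optimal in the proportional regime.

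Let $K=XX^T/d$ and $K_0=K-\frac{\operatorname{Tr}K}nI_n$. In the manner of Dicker (2014), set

$$\widehat s=\frac{y^TK_0\,y}{\|K_0\|_F^2},\qquad\widehat\sigma^2=\frac{\|y\|^2-\widehat s\operatorname{Tr}K}n .$$

Let $\widehat\delta$ be $\widehat s/\widehat\sigma^2$ truncated to $[0,\bar\delta]$. Let $w_{Oe}$ be (1) with $\delta$ replaced by $\widehat\delta$, and with $\Sigma$ replaced by (4) for $S=X^TX/n$.

**Proposition 4.** If $d\le\bar\gamma n$, then $\operatorname{Reg}(w_{Oe},\Sigma)\le C\sigma^2\rho$ for all $\Sigma\in\mathcal S_k$, $\sigma>0$ and $\delta\le\bar\delta$. Here constants may also depend on $\bar\gamma$.

By Proposition 3, no interpolator has a better rate, even if it knows $\sigma$ and $\delta$. The original experiments used a fixed penalty and cross-validation, and we make no claim about that tuning.

## 6 Non-Gaussian features

Now let $\mathcal P$ be a class of centred distributions on $\mathbb R^d$. Define $\mathcal R_{n,m}(\mathcal P)$ and $\mathcal E_M(\mathcal P)$ by taking suprema over $\mathcal P$. The data may now carry information about $\Sigma$ beyond the sample covariance, and interpolators are free to use it.

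**Assumption 3.** For every $1\le p\le d$, each $p$-dimensional orthogonal projection of $\Sigma^{-1/2}x$ has a density bounded by $\kappa^p$.

For a suitable $\kappa$, this covers whitened features with independent coordinates of bounded density (Rudelson and Vershynin, 2015) and all log-concave features (Klartag and Lehec, 2025). It also covers any feature vector with bounded covariance, such as a centred layer of a fixed neural network, once independent isotropic Gaussian noise of fixed variance is added.

**Theorem 3.** If every distribution in $\mathcal P$ satisfies Assumptions 1, 2 and 3, then

$$\exp\big(-C/\mathcal E_M(\mathcal P)\big)\;\le\;\frac{\mathcal R_{n,m}(\mathcal P)}{\sigma^2n/d}\;\le\;C\,\mathcal E_{M-1}(\mathcal P)+Ce^{-cd}.$$

Along any sequence with $d\to\infty$, regret $o(\sigma^2n/d)$ is therefore possible if $\mathcal E_{M-1}\to0$, and only if $\mathcal E_M\to0$.

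## 7 Conclusion

We have shown that the relative cost of interpolating without knowing the covariance is, up to constants, the error with which the covariance can be estimated. Estimating $\Sigma$ and then preconditioning is thus a rate-optimal strategy for every class covered by Theorem 1. Conversely, any other near-optimal interpolator can be converted into a covariance estimator.

Two gaps remain. For ill-conditioned classes with $M\le2d$, Proposition 2 and Theorem 2 still apply, but their bounds need not match. For non-Gaussian features we characterize when the relative regret vanishes, but not its rate. It would also be interesting to identify the estimation problem that governs optimal interpolation when the features themselves are trained.

## References

- Amari, S., Ba, J., Grosse, R., Li, X., Nitanda, A., Suzuki, T., Wu, D. and Xu, J. (2021). When does preconditioning help or hurt generalization? *ICLR*.
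- Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*
- Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*
- Cai, T., Zhang, C.-H. and Zhou, H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.*
- Cheng, C. and Barber, R. F. (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.
- Cheng, C., Duchi, J. and Kuditipudi, R. (2022). Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*.
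- Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*.
- Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
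- Kur, G. and Pathak, R. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*.
- Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*.
- Oravkin, E. and Rebeschini, P. (2021). On optimal interpolation in linear regression. *NeurIPS*. arXiv:2110.11258.
- Rothman, A., Bickel, P., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.*
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- Seginer, Y. (2000). The expected norm of random matrices. *Combin. Probab. Comput.*
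- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.
- Yuval, O. and Rosset, S. (2023). Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526.

## A Supplementary Material

### A.1 Auxiliary results

We use three standard facts.

**(F1)** Let $G$ be an $N\times p$ standard Gaussian matrix with $N\ge p$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt N$ (Davidson and Szarek, 2001). Each diagonal entry of $(G^TG)^{-1}$ is the reciprocal of a $\chi^2_{N-p+1}$ variable.

**(F2)** Consider $J$ i.i.d. positive semidefinite $p\times p$ matrices with norm at most $\beta$ and mean at least $aI_p$. Their average is at least $\frac a2I_p$ with probability at least $1-p\,e^{-Ja/(8\beta)}$ (Tropp, 2012).

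**(F3)** For a dominated family, a compact metric action space and a bounded loss that is continuous in the action, the minimax risk over randomized rules is the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 2). This applies to $\mathcal E_M$, with action space $\{\widehat\Sigma\succeq0:\operatorname{Tr}\widehat\Sigma=1\}$.

Write

$$Z=X\Sigma^{-1/2}=RV^T,\qquad R=(ZZ^T)^{1/2},\qquad V^TV=I_n,\qquad P^\perp=I_d-VV^T .$$

For Gaussian features, $V$ is Haar distributed and independent of $R$. By (F1),

$$\mathbb P\big(cd\,I_n\preceq R^2\preceq9d\,I_n\big)\ge1-2e^{-cd},\qquad\mathbb E\|R^{-1}\|^4\le\mathbb E(\operatorname{Tr}R^{-2})^2\le C.\tag{5}$$

If $S$ is the sample covariance of at least $2d$ Gaussian feature vectors, then (F1) also gives

$$\mathbb P\big(0.2^2\,\Sigma\preceq S\preceq1.8^2\,\Sigma\big)\ge1-2e^{-cd},\qquad\mathbb E\operatorname{cond}(\Sigma^{-1/2}S\Sigma^{-1/2})^4\le Cd^8.\tag{6}$$

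The moment bound uses $\operatorname{cond}(B)\le\operatorname{Tr}B\cdot\operatorname{Tr}B^{-1}$ and Hölder's inequality.

**Lemma 1.** For any feature distribution under which $X$ has rank $n$,

$$\sigma^2\Big(I_n+\frac bdR^2\Big)^{-1}\preceq\mathbb E(\zeta\zeta^T\mid X)\preceq\sigma^2I_n.\tag{7}$$

For $\Gamma\succ0$ and $A=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$,

$$\Sigma^{1/2}(Q_\Gamma-Q_\Sigma)=P^\perp AV(V^TAV)^{-1}R^{-1}.\tag{8}$$

*Proof.* We have $\zeta=\mathbb E(\xi\mid X,y)$. Given $X$, its covariance is at most that of $\xi$, and at least that of the best linear predictor of $\xi$ from $y$. The latter covariance is $\sigma^2(I_n+\frac\delta dX\Phi X^T)^{-1}$, and $\delta X\Phi X^T\preceq bR^2$. This proves (7). Related bounds on its trace appear in Cheng and Barber (2026).

Next, $\Sigma^{1/2}Q_\Gamma=AV(V^TAV)^{-1}R^{-1}$. Multiplying on the left by $VV^T$ gives $VR^{-1}=\Sigma^{1/2}Q_\Sigma$, which proves (8). ∎

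We also need some calculus on the set of frames $V$. Given an orthonormal basis $(u_i)$ of $\mathbb R^d$, let

$$E_{ij}=u_ju_i^T-u_iu_j^T,\qquad\partial_{ij}f(V)=\frac d{dt}f(e^{tE_{ij}}V)\Big|_{t=0}.$$

The quantities $\Delta f=\sum_{i<j}\partial_{ij}^2f$ and $\langle\nabla f,\nabla g\rangle=\sum_{i<j}\partial_{ij}f\,\partial_{ij}g$ do not depend on the basis. For Haar $V$ and smooth $f,g$, rotation invariance gives

$$\mathbb E[g\,\Delta f]=-\mathbb E\langle\nabla g,\nabla f\rangle.\tag{9}$$

For symmetric $A$, put $h_A(V)=\|P^\perp AV\|_F^2$. Let $\nu=\min(n,d-n)$, so that $\nu\ge cn$.

**Lemma 2.** Let $A\succeq0$, and let $\ell(V)=\frac12\operatorname{Tr}(WV^TBV)$ with $B$ and $W$ symmetric. At every frame $V$,

$$\Delta h_A\ge2\nu\|A^\circ\|_F^2-6d\,h_A,\qquad|\nabla h_A|^2\le4\|A\|^2h_A,\qquad|\langle\nabla h_A,\nabla\ell\rangle|\le2\|A\|\,\|W\|\sqrt{h_Ah_B}.$$

*Proof.* Fix $V$. Choose the basis so that $u_1,\dots,u_n$ span the columns of $V$ and both diagonal blocks of $A$ are diagonal. Then $h_A=\sum_{i\le n<j}A_{ij}^2$, and only the rotations with $i\le n<j$ change $h_A$.

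Under such a rotation by an angle $t$, the entry $A_{ij}$ becomes $A_{ij}\cos2t+\frac12(A_{jj}-A_{ii})\sin2t$. The other entries in row $i$ and column $j$ of the off-diagonal block are multiplied by $\cos t$. The rest of that block is unchanged. Therefore

$$\partial_{ij}h_A=2A_{ij}(A_{jj}-A_{ii}),$$

$$\partial_{ij}^2h_A=2(A_{jj}-A_{ii})^2-8A_{ij}^2-2\sum_{l>n,\,l\ne j}A_{il}^2-2\sum_{l\le n,\,l\ne i}A_{lj}^2 .$$

The gradient bound follows from $|A_{jj}-A_{ii}|\le\|A\|$. Summing the second derivatives gives

$$\Delta h_A=2\sum_{i\le n<j}(A_{ii}-A_{jj})^2-2(d+2)h_A .$$

Let $m_1,m_2$ be the means of the diagonal entries in the two blocks, and let $s_1,s_2$ be their sums of squared deviations from those means. Then

$$\sum_{i\le n<j}(A_{ii}-A_{jj})^2=(d-n)s_1+ns_2+n(d-n)(m_1-m_2)^2,$$

$$\|A^\circ\|_F^2-2h_A=s_1+s_2+\frac{n(d-n)}d(m_1-m_2)^2 .$$

The first expression is at least $\nu$ times the second. Since $4\nu+2(d+2)\le6d$, the bound on $\Delta h_A$ follows.

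Finally, for $i\le n<j$ we have $\partial_{ij}\ell=u_i^TVWV^TBu_j$. The squares of these derivatives sum to at most $\|W\|^2h_B$. The Cauchy–Schwarz inequality gives the last claim. ∎

### A.2 Proof of Proposition 1

Given the data and the internal randomness of $w$, the signal has mean $w_0$. Hence $\mathbb E\,r(w)=\mathbb E\,r(w_0)+\mathbb E\|w-w_0\|_\Sigma^2$. Since $w-w_O\in\operatorname{Ker}X$ and $\Sigma(w_O-w_0)\in\operatorname{Im}X^T$,

$$\|w-w_0\|_\Sigma^2=\|w-w_O\|_\Sigma^2+\|w_O-w_0\|_\Sigma^2 .$$

This proves the identity.

Next, $\|w_O-w_0\|_\Sigma^2=\zeta^TR^{-2}\zeta$. By (7) and (F1), its mean is at most $\sigma^2n/(d-n-1)$. For the lower bound, use (7) and apply Jensen's inequality to the convex function $x\mapsto x^{-1}(1+bx/d)^{-1}$, noting that $\mathbb E\operatorname{Tr}R^2=nd$. ∎

### A.3 Proof of Proposition 2

Let $\widehat q_i$ and $q_i$ be the $i$-th columns of $\Sigma^{1/2}\widehat Q$ and $\Sigma^{1/2}Q_\Sigma$. By Proposition 1 and (7),

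$$\operatorname{Reg}(w_{\rm loo},\Sigma)\le\sigma^2\sum_{i=1}^n\mathbb E\|\widehat q_i-q_i\|^2.\tag{10}$$

Fix $i$. Condition on $\widehat\Sigma_i$ and on all feature vectors except $x_i$. Let $B=t\,\Sigma^{-1/2}\widehat\Sigma_i\Sigma^{-1/2}$, where $t$ attains the minimum in $L(\widehat\Sigma_i,\Sigma)$. Let $\mathcal V$ be the orthogonal complement of the rows of $Z$ other than the $i$-th. It has dimension $p=d-n+1$. Write $B_{\mathcal V}$ for the compression of $B$ to $\mathcal V$, and $g$ for the projection of $\Sigma^{-1/2}x_i$ onto $\mathcal V$.

The vector $\widehat q_i$ minimizes $q^TBq$ over $q\in\mathcal V$ with $g^Tq=1$. Thus

$$\widehat q_i=\frac{B_{\mathcal V}^{-1}g}{g^TB_{\mathcal V}^{-1}g},\qquad q_i=\frac g{\|g\|^2}.$$

Their difference is the component of $\widehat q_i$ orthogonal to $g$. Since $B_{\mathcal V}^{-1}g=g+B_{\mathcal V}^{-1}(I-B_{\mathcal V})g$,

$$\|\widehat q_i-q_i\|^2\le\operatorname{cond}(B)^2\,\frac{\|(I-B_{\mathcal V})g\|^2}{\|g\|^4}.\tag{11}$$

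So far Gaussianity has not been used. Now $g$ is standard Gaussian on $\mathcal V$, so its length and direction are independent. The fraction in (11) therefore has mean

$$\frac{\|I-B_{\mathcal V}\|_F^2}{p(p-2)}\le\frac{d\,L(\widehat\Sigma_i,\Sigma)}{(d-n)^2-1}.$$

Substituting into (10) completes the proof. ∎

### A.4 Proof of Theorem 2

We show that a multiple of the true covariance nearly solves (3), and that the program determines its solution stably.

Put $\widetilde\Sigma=S^{-1/2}\Sigma S^{-1/2}$, $\widetilde X_j=X_jS^{-1/2}$, $P_j^\perp=I_d-P_j$ and $J=d^2$. Let $\mathcal A$ be the event in (6). On $\mathcal A$, the spectrum of $\widetilde\Sigma$ lies in $[1/4,25]$ and $\operatorname{cond}(\widetilde\Sigma)\le81$. In particular, $\Gamma_\star=d\widetilde\Sigma/\operatorname{Tr}\widetilde\Sigma$ is feasible in (3).

*Step 1: comparison with the optimal answers.* Let $\zeta_j=y_j-X_jw_0(X_j,y_j)$. If $w$ were $w_O$, then $v_j$ would equal

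$$v_j^O=\widetilde\Sigma^{-1}a_j,\qquad a_j=\widetilde X_j^T\big(X_j\Sigma^{-1}X_j^T\big)^{-1}\zeta_j\in\operatorname{Im}P_j .$$

Let $\eta^2=J^{-1}\sum_j\|v_j-v_j^O\|^2$. Since $O_jT$ has the law of $T$, each triple $(X_j,U_j,y_j)$ has the law of $(X,U,y)$. Also $S\preceq4\Sigma$ on $\mathcal A$. Hence

$$\mathbb E[\eta^2\mathbf 1_{\mathcal A}]\le4\operatorname{Reg}(w,\Sigma).\tag{12}$$

For feasible $\Gamma$, replacing $v_j$ by $v_j^O$ changes $(J^{-1}\sum_j\|P_j^\perp\Gamma v_j\|^2)^{1/2}$ by at most $81\eta$. Moreover, $P_j^\perp\Gamma_\star v_j^O=0$ and $P_j^\perp a_j=0$. The optimality of $\widehat\Gamma$ thus gives, on $\mathcal A$,

$$\frac1J\sum_j\big\|P_j^\perp(\widehat\Gamma\widetilde\Sigma^{-1})^\circ a_j\big\|^2\le(162\,\eta)^2.\tag{13}$$

*Step 2: stability.* Condition on a value of $T$ for which $\mathcal A$ holds. We claim that, with probability at least $1-d^2e^{-cd}$, every traceless $H\in\mathbb R^{d\times d}$ satisfies

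$$\frac1J\sum_j\|P_j^\perp Ha_j\|^2\ge\frac{c\sigma^2n}{d^2}\|H\|_F^2.\tag{14}$$

Given $T$, the matrix $O_jTS^{-1/2}/\sqrt N$ is a Haar frame. So the conditional law of $\widetilde X_j$ does not depend on $T$, and $P_j$ is a Haar projector independent of $\widetilde X_j\widetilde X_j^T$.

Let $\mathcal F_j'$ be the event $c_0d\,I_n\preceq\widetilde X_j\widetilde X_j^T\preceq c_0^{-1}d\,I_n$. By (5) and (6), it has unconditional probability at least $1/2$ for a small constant $c_0$. Its probability given $T$ is the same. On $\mathcal F_j'$, the eigenvalues of $X_j\Sigma^{-1}X_j^T$ lie in $[cd,Cd]$. Then (7) gives $\mathbb E(\zeta_j\zeta_j^T\mid T,X_j)\succeq c\sigma^2I_n$.

Recall that $\zeta_j$ is a conditional expectation of Gaussian noise. For a unit vector $u$, the inequalities of Cauchy–Schwarz, Jensen and Markov give

$$\mathbb E\big(\langle u,\zeta_j\rangle^2\,\mathbf 1\{\|\zeta_j\|^2>t\sigma^2n\}\mid T,X_j\big)\le\sigma^2\sqrt{3/t}.$$

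Take $t$ to be a large constant, and let $\mathcal F_j=\mathcal F_j'\cap\{\|\zeta_j\|^2\le t\sigma^2n\}$. Then

$$\|a_j\|^2\mathbf 1_{\mathcal F_j}\le\frac{C\sigma^2n}d,\qquad\mathbb E(a_ja_j^T\mathbf 1_{\mathcal F_j}\mid T,X_j)\succeq\frac{c\sigma^2}dP_j\,\mathbf 1_{\mathcal F_j'}.$$

For $u$ uniform on the unit sphere of $\mathbb R^d$ and $H$ traceless, $\mathbb E(u^THu)^2\le2\|H\|_F^2/(d(d+2))$. Consequently,

$$\mathbb E\|P_j^\perp HP_j\|_F^2=\frac{n(d-n)}{d-1}\,\mathbb E\big[\|Hu\|^2-(u^THu)^2\big]\ge\frac{n(d-n)}{(d-1)(d+2)}\|H\|_F^2 .$$

Given $T$, the quadratic forms $H\mapsto\|P_j^\perp Ha_j\|^2\mathbf 1_{\mathcal F_j}$ on traceless matrices are therefore i.i.d., with norm at most $C\sigma^2n/d$ and mean at least $c\sigma^2n/d^2$ times the identity. Fact (F2) with $J=d^2$ proves (14).

*Step 3: conclusion.* When (13) and (14) hold, some scalar $s$ satisfies $\|\widehat\Gamma-s\Gamma_\star\|_F^2\le Cd^2\eta^2/(\sigma^2n)$. Both $\widehat\Gamma$ and $\Gamma_\star$ have trace $d$, so $|1-s|\sqrt d\le\|\widehat\Gamma-s\Gamma_\star\|_F$. We may therefore take $s=1$ after enlarging $C$. Then

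$$L(\widehat\Sigma_w,\Sigma)=L(\widehat\Gamma,\Gamma_\star)\le\frac Cd\|\widehat\Gamma-\Gamma_\star\|_F^2\le\frac{Cd\,\eta^2}{\sigma^2n}.$$

Take expectations, using (12) on this event and $L\le1$ on its complement. ∎

### A.5 Proof of Theorem 1

The lower bound in case (ii) follows from Theorem 2, since then $N=M$. We prove the other bounds.

**Lower bound in case (i).** Fix an empirical interpolator $w$ and a finitely supported prior $\mu$ on $\mathcal C$. Let $\mathcal B$ be the Bayes risk of covariance estimation from $(X,U)$, and let $\overline{\operatorname{Reg}}$ be the $\mu$-average of $\operatorname{Reg}(w,\Sigma)$.

Draw $\Sigma\sim\mu$ and generate the data. Then draw $\Sigma'$ independently from the posterior given $(X,U)$. The law of $(y,w)$ given $(X,U)$ does not involve $\Sigma$. Hence $\Sigma$ and $\Sigma'$ are i.i.d. given $(X,U,y,w)$. Put $A=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. Its spectrum lies in $[\kappa^{-2},\kappa^2]$.

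*Step 1: both risks in terms of $A$.* The draw $\Sigma'$ is a randomized estimator of $\Sigma$, and $L(\Sigma',\Sigma)\le\kappa^4\|A^\circ\|_F^2/d$. So

$$\mathbb E\|A^\circ\|_F^2\ge\kappa^{-4}d\,\mathcal B.\tag{15}$$

By exchangeability,

$$\mathbb E\|w-w_O(\Sigma')\|_\Sigma^2\le\kappa^2\,\mathbb E\|w-w_O(\Sigma')\|_{\Sigma'}^2=\kappa^2\,\overline{\operatorname{Reg}}.$$

The triangle inequality and Lemma 1 now give

$$(1+\kappa)^2\,\overline{\operatorname{Reg}}\ge\mathbb E\|w_O(\Sigma')-w_O(\Sigma)\|_\Sigma^2\ge\sigma^2\,\mathbb E\operatorname{Tr}\Big[FR^{-2}\Big(I_n+\frac bdR^2\Big)^{-1}F^T\Big].\tag{16}$$

Here $F=P^\perp AV(V^TAV)^{-1}$, which satisfies $\|F\|_F^2\ge\kappa^{-4}h_A(V)$ and $\|F\|\le\kappa^4$. This step does not use Gaussianity of the features.

*Step 2: integration by parts.* Condition on $(\Sigma,U,R)$, and write $\mathbb E'$ for the conditional expectation. Then $V$ is Haar. Given $V$ as well, $A$ takes finitely many fixed values $A_j$, with probabilities

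$$\pi_j(V)=\frac{\beta_j\exp\big(-\frac12\operatorname{Tr}(R^2V^TA_jV)\big)}{\sum_l\beta_l\exp\big(-\frac12\operatorname{Tr}(R^2V^TA_lV)\big)},$$

where the weights $\beta_j>0$ do not depend on $V$.

At a given $V$, let $\bar A=\sum_l\pi_l(V)A_l$. At that point $\nabla\pi_j=-\pi_j\nabla\ell$, where $\ell$ is the function in Lemma 2 with $W=R^2$ and with $B=A_j-\bar A$ held fixed. By (9) and Lemma 2,

$$\mathbb E'\sum_j\pi_j\,\Delta h_{A_j}\le2\kappa^2\|R\|^2\,\mathbb E'\sum_j\pi_j\sqrt{h_{A_j}\,h_{A_j-\bar A}}\,.$$

For fixed $V$, the map $B\mapsto h_B(V)$ is a nonnegative quadratic form. Hence $\sum_j\pi_jh_{A_j-\bar A}\le\sum_j\pi_jh_{A_j}$. By Cauchy–Schwarz, the right-hand side above is at most $2\kappa^2\|R\|^2\,\mathbb E'h_A$. The lower bound on the Laplacian in Lemma 2 then yields

$$\nu\,\mathbb E'\|A^\circ\|_F^2\le\big(3d+\kappa^2\|R\|^2\big)\,\mathbb E'h_A(V).\tag{17}$$

*Step 3: conclusion.* The event $\mathcal A=\{\|R\|^2\le9d\}$ is determined by $R$. Restrict the expectation in (16) to $\mathcal A$ and apply (17):

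$$\overline{\operatorname{Reg}}\ge\frac{c\sigma^2}d\,\mathbb E[h_A\mathbf 1_{\mathcal A}]\ge\frac{c\sigma^2n}{d^2}\,\mathbb E\big[\|A^\circ\|_F^2\mathbf 1_{\mathcal A}\big]\ge\frac{\sigma^2n}d\big(c\,\mathcal B-Ce^{-cd}\big).$$

The last step uses (5), (15) and $\|A^\circ\|_F^2\le\kappa^4d$. Taking the supremum over $\mu$ and using (F3) proves the lower bound.

**Upper bounds.** We first show that any estimator can be made well-conditioned at a constant cost. For $\bar\kappa\ge1$, let $\Pi$ be the Frobenius projection onto the closed convex cone

$$\{B\succeq0:\lambda_{\max}(B)\le\bar\kappa\,\lambda_{\min}(B)\}.$$

Given $H\succ0$, replace $\widehat\Sigma$ by $\widehat\Sigma^H=H^{1/2}\,\Pi(H^{-1/2}\widehat\Sigma H^{-1/2})\,H^{1/2}$. A matrix of positive trace has a nonzero projection, because $I_d$ lies in the cone. So $\widehat\Sigma^H\succ0$. We claim that

$$\operatorname{cond}(H^{-1/2}\Sigma H^{-1/2})\le\bar\kappa\quad\Longrightarrow\quad L(\widehat\Sigma^H,\Sigma)\le\bar\kappa^2L(\widehat\Sigma,\Sigma).\tag{18}$$

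By invariance of $L$ we may assume $H=I_d$. Then $\Sigma$ lies in the cone. Since $\Pi$ is positively homogeneous and nonexpansive, $\|t\Pi(\widehat\Sigma)-\Sigma\|_F\le\|t\widehat\Sigma-\Sigma\|_F$ for all $t>0$. This gives (18).

In case (i), take $H=I_d$ and $\bar\kappa=\kappa^2$. The condition number in Proposition 2 is then at most $\kappa^4$. The upper bound in (2) follows from Proposition 2 and (18).

In case (ii), let $H$ be the sample covariance of the same $M-1\ge2d$ vectors, and take $\bar\kappa=81$. With $\chi=\operatorname{cond}(H^{-1/2}\Sigma H^{-1/2})$, the condition number in Proposition 2 is at most $81\chi$. On $\{\chi\le81\}$ we use (18). By (6), Cauchy–Schwarz and $L\le1$, the complement contributes at most $Cd^4e^{-cd}$. This proves (2).

For the last assertion, let $\widehat\Sigma$ be any function of $(X,U)$ with $\operatorname{cond}(\widehat\Sigma)\le\kappa^2$, and put $A=\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}$. For every $t$ we have $P^\perp AV=P^\perp A(I_d-tA^{-1})V$. So Lemma 1 and (5) give

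$$\operatorname{Reg}(w_0+Q_{\widehat\Sigma}\zeta,\Sigma)\le\sigma^2\kappa^8d\;\mathbb E\big[L(\widehat\Sigma,\Sigma)\|R^{-1}\|^2\big]\le C\sigma^2\big(\mathbb E\,L(\widehat\Sigma,\Sigma)+e^{-cd}\big).\tag{19}$$

Combining this with (18) completes the proof. ∎

### A.6 Proof of Proposition 3

We show that covariance estimation over $\mathcal S_k$ has rate $\rho$. Since $\rho\ge1/d$, Theorem 1 and Proposition 2 then give the result. The arguments are of a standard kind; compare Rothman et al. (2008), Cai et al. (2016) and, for the size of the penalty, Bellec et al. (2018).

*Upper bound.* Let $S$ be computed from $n$ or $n-1$ vectors. Put $\Omega=\Sigma^{-1}$, $D=\widehat\Sigma^{-1}-\Omega$ and $G=\Sigma-S$. The matrix $\Omega$ has at most $2kd$ nonzero entries. Strong convexity of $-\log\det$ on the feasible set of (4) gives

$$\frac{\|D\|_F^2}{2\kappa^2}\le\langle G,D\rangle+\alpha\big(\|\Omega\|_1-\|\Omega+D\|_1\big)\le\sum_{i,j}(|G_{ij}|-\alpha)_+|D_{ij}|+2\alpha\sqrt{2kd}\,\|D\|_F,$$

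where $\|\cdot\|_1$ is the entrywise norm. Bernstein's inequality gives $\mathbb P(|G_{ij}|>t)\le2e^{-cn\min(t^2,t)}$. As $\log(ed/k)\le n$, integrating yields $\mathbb E(|G_{ij}|-\alpha)_+^2\le Ck/(nd)$ when $C_0$ is large. Hence $\mathbb E\|D\|_F^2\le Ckd\log(ed/k)/n$, and $\mathbb E\,L(\widehat\Sigma,\Sigma)\le C\rho$.

*Lower bound.* Let $p=\lfloor d/2\rfloor$ and $\epsilon=k/(10d)$. Let $\Theta\in\{0,\pm1\}^{p\times p}$ have i.i.d. symmetric entries, each nonzero with probability $\epsilon$.

For a matrix with centred i.i.d. entries, the expected operator norm is at most a constant times the expected largest Euclidean norm of a row or column (Seginer, 2000). Thus $\mathbb E\|\Theta\|\le C\sqrt{k+\log d}$. Let $\mathcal T$ be the set of matrices with operator norm at most $10C\sqrt{k+\log d}$ and with between $\epsilon p^2/2$ and $kd/2$ nonzero entries. Then $\mathbb P(\Theta\in\mathcal T)\ge1/2$.

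To lie within Hamming distance $\epsilon p^2/4$ of a given $\Theta_0\in\mathcal T$, the matrix $\Theta$ must agree with $\Theta_0$ on at least half of the support of $\Theta_0$. This has probability at most $(2\epsilon)^{\epsilon p^2/4}$. A maximal subset of $\mathcal T$ with pairwise distances above $\epsilon p^2/4$ therefore has log-cardinality at least $ckd\log(ed/k)$.

To each element of this subset associate

$$\Sigma^{-1}=\Omega=I_d+\tau\begin{pmatrix}0&\Theta\\\Theta^T&0\end{pmatrix},\qquad\tau^2=c_1\rho/k,$$

padding with zeros if $d$ is odd. Since $n\ge\log^2(ed)$, we have $\tau^2(k+\log d)\le2c_1$. For small $c_1$, it follows that $\|\Omega-I_d\|\le1/2$ and $\Sigma\in\mathcal S_k$. The Kullback–Leibler divergence of the sample from $\mathcal N(0,I_d)^{\otimes n}$ is at most $Cn\tau^2kd\le Cc_1kd\log(ed/k)$.

Suppose an estimate has loss at most $\varepsilon$ at two distinct members $\Sigma_1,\Sigma_2$ of this family. After possibly exchanging them, $\|\Sigma_1-s\Sigma_2\|_F\le4\sqrt{d\varepsilon}$ for some $s\in(0,1]$. Hence $\|\Omega_2-s\Omega_1\|_F\le9\sqrt{d\varepsilon}$. Both $\Omega_i$ have unit diagonal, so $1-s\le9\sqrt\varepsilon$ and $\|\Omega_1-\Omega_2\|_F^2\le Cd\varepsilon$. The separation of the family then forces $\varepsilon\ge c\tau^2k$. For $c_1$ small enough, Fano's inequality gives $\mathcal E_n(\mathcal S_k)\ge c\rho$. ∎

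### A.7 Proof of Proposition 4

With $\widehat\Sigma$ in place of $\Sigma$ and $t\ge0$ in place of $\delta$, formula (1) reads

$$w(t)=X^\dagger y+(Q_{\widehat\Sigma}-X^\dagger)(I_n+tK)^{-1}y.$$

By (19) and Section A.6, $\mathbb E\|w(\delta)-w_O\|_\Sigma^2\le C\sigma^2\rho$. It remains to compare $w(\widehat\delta)$ with $w(\delta)$.

We have $(Q_{\widehat\Sigma}-X^\dagger)K=(Q_{\widehat\Sigma}X-X^\dagger X)X^T/d$ and $\|Q_{\widehat\Sigma}X\|\le\kappa$. Differentiating in $t$ therefore gives

$$\|w(\widehat\delta)-w(\delta)\|_\Sigma^2\le C(\widehat\delta-\delta)^2\,Y,\qquad Y=\|X\|^2\|y\|^2/d^2 .$$

Here $\mathbb EY^2\le C\sigma^4$, and $Y\le C\sigma^2$ outside an event of probability $Ce^{-cd}$. Since $\rho\ge1/n$ and $|\widehat\delta-\delta|\le\bar\delta$, it suffices to show $\mathbb E(\widehat\delta-\delta)^2\le C/n$.

Split $X$ into blocks $X_1,X_2$ of $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ rows. Then $\|K_0\|_F^2\ge d^{-2}\|X_1X_2^T\|_F^2$. Given $X_1$, the variable $\|X_1X_2^T\|_F^2$ is at least $\lambda_{\min}(X_1\Sigma X_1^T)$ times a $\chi^2_{n_1n_2}$ variable. By (F1) and $d\le\bar\gamma n$, we have $\|K_0\|_F^2\ge cn$ and $\|K\|\le C$ with probability at least $1-Ce^{-cd}$.

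Given such an $X$, the response is $\mathcal N(0,\sigma^2(I_n+\delta K))$. So $\widehat s$ and $\widehat\sigma^2$ are unbiased for $\sigma^2\delta$ and $\sigma^2$, with variances at most $C\sigma^4/n$. Treating the cases $\widehat\sigma^2\ge\sigma^2/2$ and $\widehat\sigma^2<\sigma^2/2$ separately shows that

$$|\widehat\delta-\delta|\le C\sigma^{-2}\big(|\widehat s-\sigma^2\delta|+|\widehat\sigma^2-\sigma^2|\big).$$

The required bound follows. ∎

### A.8 Proof of Theorem 3

The regret identity of Proposition 1 does not use Gaussianity. The small-ball bound below shows that $\mathbb E\,r(w_O)$ is finite.

*Upper bound.* Project the covariance estimator as in case (i) of Section A.5, and use (10) and (11). Both $\operatorname{cond}(B)$ and $\|B\|$ are at most $\kappa^4$. The vector $g$ has identity covariance on $\mathcal V$, where $\dim\mathcal V=p\ge cd$. Assumption 3 and the volume of the Euclidean ball give

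$$\mathbb P(\|g\|\le s\sqrt p)\le(5\kappa s)^p\qquad(s>0).$$

The event $\|g\|>\sqrt p/(10\kappa)$ contributes at most $C\|I-B\|_F^2/p^2\le CL(\widehat\Sigma_i,\Sigma)/d$ to the mean of (11). On its complement, (11) is at most $C\|g\|^{-2}$. Summing over dyadic values of $s$ shows that the complement contributes at most $C2^{-p}/p$. Now (10) and (18) give the upper bound.

*Lower bound.* Fix an empirical interpolator and a finitely supported prior on $\mathcal P$ with Bayes risk $\mathcal B>0$. Let $\theta$ be the true distribution and $\theta'$ a posterior draw, with covariances $\Sigma$ and $\Sigma'$. Define $A$ as in Section A.5. Inequalities (15) and (16) still hold. We replace (17) by a change of measure.

First let $V$ be Haar, and fix $A$ with $0\preceq A\preceq\kappa^2I_d$. For $\lambda\ge0$, put $\psi_A(\lambda)=\mathbb E\,e^{-\lambda h_A(V)}$. By (9),

$$\mathbb E[e^{-\lambda h_A}\Delta h_A]=\lambda\,\mathbb E[e^{-\lambda h_A}|\nabla h_A|^2].$$

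Lemma 2 turns this into $2\nu\|A^\circ\|_F^2\,\psi_A\le-(6d+4\kappa^4\lambda)\,\psi_A'$. Integrating from $0$ gives

$$-\log\psi_A(\lambda)\ge\frac{\nu\|A^\circ\|_F^2}{2\kappa^4}\log\Big(1+\frac\lambda d\Big).\tag{20}$$

Next, let $\mathcal N$ be the standard Gaussian law on $\mathbb R^{n\times d}$, and write $\mathsf I$ for mutual information. The chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z\mid\theta,\theta',U)\,\|\,\mathcal N\big)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z\mid\theta)\,\|\,\mathcal N\big)+\mathsf I(\theta';X\mid\theta,U).\tag{21}$$

Because $\theta$ and $\theta'$ are i.i.d. given $(X,U)$,

$$\mathsf I(\theta';X\mid\theta,U)\le\mathsf I(\theta';X,\theta\mid U)=\mathsf I(\theta;X\mid U)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid\theta)\,\|\,\mathcal N\big).$$

Given $\theta$, both $X$ and $Z$ have density at most $\kappa^{2nd}$ and mean squared Frobenius norm at most $\kappa nd$. Hence (21) is at most $Cnd$.

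Apply the Donsker–Varadhan inequality to $-\lambda h_A$, conditionally on $(\theta,\theta',U)$. Under $\mathcal N$ the frame $V$ is Haar, so (15) and (20) give

$$\lambda\,\mathbb E\,h_A(V)\ge c\,nd\,\mathcal B\log(1+\lambda/d)-Cnd.$$

Choose $\lambda=d/\eta$ with $\eta=\exp(-C_1/\mathcal B)$, where $C_1$ is a large enough constant. Then $\mathbb E\,h_A(V)\ge n\eta$.

Finally, since $\mathbb E\operatorname{Tr}R^2=nd$, the expected number of eigenvalues of $R^2$ above $td$ is at most $n/t$. Discarding their eigenvectors in (16) gives, for $t\ge1$,

$$(1+\kappa)^2\,\overline{\operatorname{Reg}}\ge\frac{\sigma^2}{td(1+bt)}\Big(\kappa^{-4}n\eta-\frac{\kappa^8n}t\Big).$$

Take $t=2\kappa^{12}/\eta$. Since $\mathcal B\le1$, we obtain

$$\overline{\operatorname{Reg}}\ge c\,\eta^3\,\frac{\sigma^2n}d\ge e^{-C/\mathcal B}\,\frac{\sigma^2n}d .$$

Taking the supremum over priors and using (F3) completes the proof. ∎
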